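\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Asm}{Assumption}
\newtheorem{Ex}{Example}
\newtheorem{Rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\fm}{\mathfrak m}
\DeclareMathOperator{\Var}{Var}

\title[WIM on high-dimensional Gaussian mixtures]{Phase transitions of the Wasserstein information matrix on equidistant Gaussian mixtures in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the pullback of the Wasserstein metric to the weights of a mixture of $N$ Gaussians with covariance $\sigma^2I$ whose means are at mutual distance $d$. We let $N$ and $d/\sigma$ tend to infinity, keep the weights within a constant factor of $1/N$, and determine the scaling limit for every value of $r=\lim 4\sigma^2\log N/d^2$. For $r\le 1/4$ it is the geometric-mean metric that Li and Zhao found on the line, now on the complete graph. For $1/4<r<1$ that law fails. The limit is then conformal to the escort metric of order $\sqrt r$, and the scaling factor contains a constant defined by an infinite Poisson particle system. At $r=1$ the limit is the Fisher--Rao metric of the simplex, and for $r\ge3$ it is Euclidean. The thresholds $1/4$ and $1$ are the critical rate and the capacity of the Gaussian channel with orthogonal signals. For $r<1$ the squared distances need only equal $d^2+o(\sigma^2)$, and we deduce sharp asymptotics for the $N-1$ small nonzero eigenvalues of the Langevin generator.
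\end{abstract}
\maketitle

\section{Introduction}

Optimal transport equips probability densities with a Riemannian metric \cite{Otto}, under which Fokker--Planck equations are gradient flows \cite{JKO}. Restricting this metric to a statistical model gives the Wasserstein information matrix (WIM) \cite{CL,LZ1}, the transport counterpart of the Fisher information matrix. Gaussian mixture models (GMMs) are a basic test case. They include kernel density estimators and the noised empirical measures on which diffusion models are trained. In these applications both the dimension and the number of components are large.

Li and Zhao \cite{LZ} computed the small-variance limit of the WIM for a fixed number of Gaussians on the line with gap $d$. Adjacent components behave as if joined by the conductance
\begin{equation}\label{eq:LZ}
\frac{\sqrt{p_ip_{i+1}}}{K(\sigma)},\qquad K(\sigma)=\sqrt{2\pi^3}\,\frac{\sigma^3}{d}\,e^{d^2/8\sigma^2}.
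\end{equation}
They proposed this geometric mean as a canonical Wasserstein metric on the simplex. They also asked for a theory in high dimension, where their integral formula for the WIM is unavailable. This leaves two questions. \emph{Which geometry does the Wasserstein metric induce on the weights of a high-dimensional GMM with many components? Is it still given by the geometric mean?}

We answer both for the high-dimensional form of their homogeneous model, in which all pairs of means have the same gap. Write $G_W(v)$ for the squared Wasserstein length of a variation $v$ of the weights $p$.

\begin{Thm}[Informal statement]
Let the $N$ means be at mutual distance $d$, and let the weights be within a fixed factor of $1/N$. Let $N\to\infty$ and $d/\sigma\to\infty$, with $4\sigma^2\log N/d^2\to r\in[0,\infty]$. Up to a scaling factor independent of $p$ and $v$, and a uniform relative error $o(1)$, the value $G_W(v)$ equals
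\[
\begin{cases}
\displaystyle\Big(\sum_ip_i^\alpha\Big)^{1-1/\alpha}\sum_i\frac{v_i^2}{p_i^\alpha},\qquad \alpha=\max\{\tfrac12,\sqrt r\},&\text{if }r\le1,\\[3mm]
\displaystyle\sum_i\frac{v_i^2}{p_i^\beta},\qquad \beta=\max\{0,\tfrac{3-r}2\},&\text{if }r\ge1.
\end{cases}
\]
For $r<1$ it suffices that the squared distances equal $d^2+o(\sigma^2)$ uniformly.
\end{Thm}

The precise statements are Theorems \ref{thm:main} and \ref{thm:above}. The geometric mean survives exactly when $r\le1/4$. For $1/4<r<1$, an exchange of mass between two components involves a whole cloud of competing components, and the conductance between two of them depends on all the weights. At $r=1$ the Wasserstein metric becomes the Fisher--Rao metric $\sum v_i^2/p_i$. For $r<1$, Theorem \ref{thm:inhom} also allows a bounded low-dimensional perturbation of the means.

The thresholds have a meaning in coding theory. The number $r$ is the ratio of rate to capacity for $N$ orthogonal signals in Gaussian noise. For $r<1$ our scaling factor has the same exponent as the reciprocal of the optimal error probability of that code \cite[\S8.2]{Gal}. We show that it is asymptotic to the Poincar\'e constant of the equally weighted mixture.

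The closest earlier work is \cite{LZ}. The distances on GMMs in \cite{CGT,DD} are defined by restricting couplings, and differ from the pullback metric. Transport metrics on graphs were introduced in \cite{CHLZ,Maas,Mielke}; there each conductance depends only on the two weights at its ends. The Fisher--Rao metric of a fixed number of well-separated Gaussians is studied in \cite{CP}. For a fixed landscape in fixed dimension, Dirichlet problems like ours are solved by adding the contributions of saddle points \cite{BEGK}. Adding up pairs in this way gives the wrong exponent here once $r>1/4$.

The value of a high-dimensional GMM at a random point is a partition function of the random energy model \cite{Der}, whose Poisson and stable limits are known \cite{BKL,BBM}. Biroli and M\'ezard \cite{BM} used this to find three regimes for kernel density estimators, and \cite{BBBM} applied it to diffusion models. We use the same extreme value theory. The WIM, however, depends on the solution of an elliptic equation, and for $r<1$ it is determined by a region of exponentially small probability. Our main work is to solve that equation asymptotically.

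Section \ref{sec:limit} proves the scaling limit for $r<1$. Section \ref{sec:gen} treats $r\ge1$ and inhomogeneous gaps. Section \ref{sec:flow} gives the consequences for gradient flows, and Section \ref{sec:disc} lists what remains open.

\section{A scaling limit of the Wasserstein metric in high-dimensional Gaussian mixture models}\label{sec:limit}

\subsection{Information matrices and homogeneous models}

Let $\gamma_n$ be the standard Gaussian density on $\R^n$. Put $\gamma=\gamma_1$, let $\Phi$ be its distribution function, and put $\bar\Phi=1-\Phi$. For distinct $\mu_1,\dots,\mu_N\in\R^n$ and a positive probability vector $p$, set
\[
\rho_i=\mathcal N(\mu_i,\sigma^2I),\qquad \rho=\sum_ip_i\rho_i,\qquad \pi_i=\frac{p_i\rho_i}{\rho}.
\]
We write $\rho_i(\phi)=\int\phi\rho_i$ and $D(\phi)=\int|\nabla\phi|^2\rho$.

\begin{Def}[WIM]
For $v\in\R^N$ with $\sum v_i=0$,
\begin{equation}\label{eq:G}
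G_W(v)=\sup_{\phi\in H^1(\rho)}\Big\{2\sum_iv_i\rho_i(\phi)-D(\phi)\Big\}.
\end{equation}
\end{Def}

The maximizer solves $-\nabla\cdot(\rho\nabla\phi)=\sum v_i\rho_i$, so this is the pullback metric of \cite{LZ}. Optimizing first over functions with prescribed means gives $G_W(v)=\sup_\xi\{2v\cdot\xi-G_W^{-1}(\xi)\}$, where
\begin{equation}\label{eq:Ginv}
G_W^{-1}(\xi)=\inf\{D(\phi):\ \rho_i(\phi)=\xi_i\text{ for all }i\}
\end{equation}
is a quadratic form on $\R^N$ modulo constants.

\begin{Asm}[Homogeneity]\label{asm}
We let $N\to\infty$, with $n$, $d$, $\sigma$ and the means depending on $N$, and
\[
\max_{i\ne j}\big||\mu_i-\mu_j|^2-d^2\big|=o(\sigma^2),\qquad a:=\frac d{\sqrt2\,\sigma}\to\infty,\qquad \frac{2\log N}{a^2}\to r.
\]
The relative weights $w_i=Np_i$ lie in $[\Lambda^{-1},\Lambda]$ for a fixed $\Lambda$.
\end{Asm}

All error terms below are uniform in the weights, the indices and the vectors $v,\xi$. We define $b>0$ by $N\gamma(b)=b$, so that $b\sim\sqrt{2\log N}$ and $b/a\to\sqrt r$.

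\begin{Ex}[Random means]
Let the $\mu_i$ be independent with law $\mathcal N(0,\frac{d^2}{2n}I)$, and let $n\ge\log N$. By $\chi^2$ concentration and a union bound, all squared distances are $d^2(1+O(\sqrt{\log N/n}))$ with probability tending to one. For $0<r<1$ the condition on the gaps therefore holds, in probability, once $n/\log^3N\to\infty$.
\end{Ex}

\subsection{A limiting particle system}\label{sec:cell}

Fix $\alpha\in[1/2,1)$. A configuration is a finite or countable family $(y_k)_{k\ge0}$ of at least two real numbers with $Z=\sum_ke^{y_k}<\infty$. We call $y_0$ the tagged point, and put
\[
\pi_k=\frac{e^{y_k}}Z,\qquad S=\sum_{k\ge1}e^{y_k},\qquad \cL=\sum_{k\ge0}\big(\partial_k^2+(\pi_k-\alpha)\partial_k\big).
\]
We define a measure $\fm$ on configurations and a space $\cC$ of functions.

If $\alpha>1/2$, let $\nu(dy)=\alpha e^{-\alpha y}dy$ and let $\PP$ be the law of a Poisson process $(y_k)_{k\ge1}$ with intensity $\nu$. Under $\PP$, the sum $S$ is a positive $\alpha$-stable variable. Put $\fm=Z\,\nu(dy_0)\otimes\PP$. The space $\cC$ consists of the functions
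\[
F\Big(y_0,\ \log S,\ \sum_{k\ge1}f_1(y_k),\dots,\sum_{k\ge1}f_l(y_k)\Big),\qquad f_j\in C_c^\infty(\R),
\]
where $F$ is smooth and vanishes when its first two arguments leave a compact set. The other arguments are $O(S)$, so they are bounded on the support.

If $\alpha=1/2$, let $\fm=2\cosh(z/2)\,dz$ on two-point configurations modulo shifts, where $z=y_0-y_1$. The space $\cC$ consists of the functions $F(y_0-\log S)$ with $F\in C_c^\infty(\R)$.

In both cases set
\begin{equation}\label{eq:c}
c_\alpha=\inf_{g\in\pi_0+\cC}\int|\nabla g|^2\,d\fm .
\end{equation}

\subsection{The scaling limit below capacity}

For $r<1$ put
\begin{gather*}
\alpha=\max\{\tfrac12,\sqrt r\},\qquad M=\frac1N\sum_iw_i^\alpha,\qquad q_i=\frac{p_i^\alpha}{\sum_jp_j^\alpha},\\
\cA_w(\xi)=M^{1/\alpha}\Var_q(\xi).
\end{gather*}

\begin{Thm}\label{thm:main}
Under Assumption \ref{asm} with $r<1$,
\[
G_W^{-1}(\xi)=\frac{1+o(1)}{\sigma^2K_N}\,\cA_w(\xi),\qquad
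G_W(v)=(1+o(1))\frac{\sigma^2K_N}{M^{1/\alpha}}\sum_i\frac{v_i^2}{q_i}.
\]
With $P_N=\Phi\big(\sqrt2\,(a/2-b)\big)$, the scaling factor is
\[
K_N=\begin{cases}
\dfrac{\pi^{3/2}e^{a^2/4}}{aNP_N},&r\le1/4,\\[3mm]
\dfrac{\sqrt{2\pi}\,\alpha}{c_\alpha\,a}\,e^{(a-b)^2/2},&1/4<r<1.
\end{cases}
\]
\end{Thm}

In particular
\begin{equation}\label{eq:exp}
\log K_N=(E(r)+o(1))\frac{a^2}2,\qquad E(r)=\begin{cases}\frac12-r,&r\le\frac14,\\(1-\sqrt r)^2,&\frac14\le r<1.\end{cases}
\end{equation}

\begin{Rem}
For $r<1/4$ we have $P_N\to1$, and the theorem reads
\[
G_W^{-1}(\xi)\sim K(\sigma)^{-1}\sum_{i<j}\sqrt{p_ip_j}\,(\xi_i-\xi_j)^2,
\]
with the constant of \eqref{eq:LZ}. For $1/4<r<1$ this formula would give an exponent smaller than $E(r)$ by $2(\sqrt r-\frac12)^2$. The true conductance between $i$ and $j$ is proportional to $(p_ip_j)^\alpha(\sum_kp_k^\alpha)^{1/\alpha-2}$. The vector $q$ is the escort distribution of $p$, and $\sum v_i^2/q_i$ is the generalized Fisher metric of Naudts \cite{Nau}.
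\end{Rem}

\begin{Rem}
To obtain a limit on a fixed simplex, split the components into $k$ groups of equal size and spread a weight $P_l$ evenly over group $l$. Then $G_W/(\sigma^2K_N)$ converges, locally uniformly on the open simplex, to $k^{1/\alpha-1}(\sum_lP_l^\alpha)^{1-1/\alpha}\sum_l dP_l^2/P_l^\alpha$.
\end{Rem}

The proof consists of two reductions:
\[
G_W^{-1}\ \Longrightarrow\ \text{energy of an almost harmonic function}\ \Longrightarrow\ \text{problem \eqref{eq:c}}.
\]
Since $G_W$ scales like $\sigma^2$, all proofs take $\sigma=1$. Put
\[
L=\Delta+\nabla\log\rho\cdot\nabla,\qquad u_i=\pi_i(1-\pi_i),\qquad u=\sum_iu_i,\qquad P_e=\max_i\rho_i(1-\pi_i).
\]
The first reduction does not use homogeneity.

\begin{Prop}[First reduction]\label{prop:1}
Consider any GMM with $\sigma=1$ and $P_e\le1/16$. Let $\phi$ be smooth with bounded derivatives, and let $\xi_i=\rho_i(\phi)$. Then
\[
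0\le D(\phi)-G_W^{-1}(\xi)\le\frac{12}{\log(1/P_e)}\int\Big(1+\frac{\sqrt{P_e}}u\Big)(L\phi)^2\rho .
\]
\end{Prop}

For the second reduction we choose coordinates. Translating the means does not change the WIM. Neither does adding or deleting a coordinate in which all means agree, since $\phi$ can be averaged over that coordinate. Move the barycenter of the means to the origin. By polarization their Gram matrix is $a^2(\delta_{ij}-1/N)+o(1)$. After adding a coordinate equal to $a/\sqrt N$, we have
\begin{equation}\label{eq:gram}
\Gamma_{ij}:=\mu_i\cdot\mu_j=a^2\delta_{ij}+o(1).
\end{equation}
Let $s=a^2/2$ if $r\le1/4$, and $s=ab$ otherwise. Thus $s=(\alpha+o(1))a^2$. Define
\[
y_i=x\cdot\mu_i-s+\theta_i,\qquad \theta_i=\log w_i-\tfrac1\alpha\log M+\tfrac12(a^2-\Gamma_{ii}).
\]
Then $\theta_i=O(1)$ and
\begin{equation}\label{eq:coord}
e^{\alpha\theta_i}=(1+o(1))Nq_i,\qquad p_i\rho_i=M^{1/\alpha}N^{-1}e^{s-a^2/2}\,e^{y_i}\gamma_n .
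\end{equation}
So $\pi_i=e^{y_i}/Z$, as in Section \ref{sec:cell}. For a function $g$ on configurations, let $g_i$ be its value at $(y_1,\dots,y_N)$ with $y_i$ tagged. Put $\varkappa=M^{1/\alpha}/(c_\alpha a^2K_N)$.

\begin{Prop}[Second reduction]\label{prop:2}
Under the hypotheses of Theorem \ref{thm:main}, fix $g\in\pi_0+\cC$. Let $\sum q_i\xi_i=0$, $\sum q_i\xi_i^2=1$ and $\phi=\sum\xi_ig_i$. Then
\begin{align}
D(\phi)&=a^2\varkappa\Big(\int|\nabla g|^2d\fm+o(1)\Big),\label{eq:a}\\
\int(L\phi)^2\rho&=a^4\varkappa\Big(\int(\cL g)^2d\fm+o(1)\Big),&\int\frac{(L\phi)^2}u\rho&=O(a^4\varkappa),\label{eq:b}\\
\sum_ip_i\rho_i\big((\phi-\xi_i)^2\big)&=O(\varkappa),&P_e&=O(\varkappa).\label{eq:d}
\end{align}
\end{Prop}

\begin{Prop}[Almost harmonic functions]\label{prop:3}
We have $0<c_\alpha<\infty$ and $c_{1/2}=2/\pi$. For every $\delta>0$ there is $g\in\pi_0+\cC$ with
\[
\int|\nabla g|^2d\fm\le c_\alpha+\delta,\qquad\int(\cL g)^2d\fm\le\delta .
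\]
\end{Prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\delta>0$, take $g$ from Proposition \ref{prop:3}, and take $\xi,\phi$ as in Proposition \ref{prop:2}. Put $T\xi=(\rho_i(\phi))_i$. By \eqref{eq:exp} and \eqref{eq:d}, we have $\log(1/P_e)\ge E(r)a^2/4$ for large $N$. Proposition \ref{prop:1}, with \eqref{eq:a} and \eqref{eq:b}, gives
\[
\Big|\frac{G_W^{-1}(T\xi)}{a^2\varkappa}-c_\alpha\Big|\le\Big(1+\frac{48}{E(r)}\Big)\delta+o(1).
\]
The map $T$ extends linearly to all $q$-centered vectors. Since $p_i\asymp q_i$, \eqref{eq:d} shows that it differs from the identity by $o(1)$ in the operator norm of $\ell^2(q)$. Hence $T$ is onto $\R^N$ modulo constants, and $\Var_q(T\xi)=(1+o(1))\Var_q(\xi)$. Letting $N\to\infty$ and then $\delta\to0$ proves the formula for $G_W^{-1}$. The formula for $G_W$ follows by duality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:1}]
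The left inequality is \eqref{eq:Ginv}. Put $W=\min\{1,u/\sqrt{P_e}\}$ and $\ell=\frac14\log(1/P_e)$. Since $u=1-\sum_k\pi_k^2\le2(1-\pi_i)$, we have $\rho_i(W)\le2\sqrt{P_e}\le e^{-\ell}$. By convexity, $\rho_i(e^{\ell W})\le1+e^\ell\rho_i(W)\le2$.

Let $\eta\in H^1(\rho)$ satisfy $\rho_i(\eta)=0$ for all $i$. We use the entropy inequality, followed by the Gaussian logarithmic Sobolev and Poincar\'e inequalities \cite{BGL}, whose constants are $2$ and $1$:
\[
\ell\,\rho_i(\eta^2W)\le\operatorname{Ent}_{\rho_i}(\eta^2)+\rho_i(\eta^2)\log\rho_i(e^{\ell W})\le3\rho_i(|\nabla\eta|^2).
\]
Summing with weights $p_i$ gives $\int\eta^2W\rho\le\frac3\ell D(\eta)$. Therefore
\[
D(\phi+\eta)=D(\phi)-2\int\eta\,L\phi\,\rho+D(\eta)\ge D(\phi)-\frac3\ell\int\frac{(L\phi)^2}W\rho .
\]
Take the infimum over $\eta$ and use $1/W\le1+\sqrt{P_e}/u$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:3}]
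Let $\alpha=1/2$. On two-point configurations $|\nabla g|^2=2g'(z)^2$ and $\cL g=2g''+\tanh(z/2)g'$. Every admissible $g$ runs from $0$ to $1$, and $\int dz/(2\cosh(z/2))=\pi$. So Cauchy--Schwarz gives $c_{1/2}\ge2/\pi$. The function $g_*=\frac2\pi\arctan e^{z/2}$ has energy $2/\pi$ and satisfies $\cL g_*=0$. The difference $g_*-\pi_0$ and its first two derivatives are $O(e^{-|z|/2})$, hence lie in $L^2(\fm)$. Cutting off this difference proves the claim.

Now let $\alpha>1/2$. Both $|\nabla\pi_0|$ and $|\cL\pi_0|$ are $O(\pi_0(1-\pi_0))$, and
\[
\int\pi_0(1-\pi_0)\,d\fm=\E\int\frac{e^yS}{e^y+S}\,\nu(dy)=\frac{\pi\alpha}{\sin\pi\alpha}\,\E S^{1-\alpha}.
\]
This is finite because $1-\alpha<\alpha$. So $c_\alpha<\infty$ and $\cL\pi_0\in L^2(\fm)$. Cauchy--Schwarz in the variable $y_0$ alone gives
\[
c_\alpha\ge\E\Big(\int\frac{e^{\alpha y}\,dy}{\alpha(e^y+S)}\Big)^{-1}=\frac{\alpha\sin\pi\alpha}\pi\,\E S^{1-\alpha}>0 .
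\]

\emph{Symmetry and a spectral gap.} The Mecke formula \cite{LP} turns a sum over the Poisson points into an integral against $\nu$ over one added point. Integration by parts in that point, and in $y_0$, gives
\begin{equation}\label{eq:ibp}
\int\nabla\eta\cdot\nabla g\,d\fm=-\int\eta\,\cL g\,d\fm\qquad(\eta\in\cC,\ g\in\R\pi_0+\cC).
\end{equation}
There are no boundary terms. Indeed $\eta$ vanishes when $|y_0|$ or some $y_k$ is large, and $\partial_kg=O(e^{y_k})$ as $y_k\to-\infty$.

For $f\in C_c^\infty(\R)$ we have $\int f'^2e^{\tau y}dy\ge\frac{\tau^2}4\int f^2e^{\tau y}dy$. In the variable $y_0$, the measure $\fm$ has density $\alpha e^{(1-\alpha)y_0}+\alpha Se^{-\alpha y_0}$. Hence
\begin{equation}\label{eq:gap}
\int|\nabla\eta|^2d\fm\ge\frac{(1-\alpha)^2}4\int\eta^2d\fm\qquad(\eta\in\cC).
\end{equation}

\emph{Essential self-adjointness.} We first treat $\cL_0=\sum_{k\ge0}(\partial_k^2-\alpha\partial_k)$ in $L^2(\nu\otimes\PP)$, following \cite{AKR}. The operator $A=\partial^2-\alpha\partial$ in $L^2(\nu)$ is unitarily equivalent to $\partial^2-\alpha^2/4$ in $L^2(\R)$. It is therefore essentially self-adjoint on $C_c^\infty$.

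The Wiener--It\^o isomorphism \cite{LP} maps the symmetric algebraic tensors over $C_c^\infty$ onto the polynomials in the sums $\sum_{k\ge1}f(y_k)$, $f\in C_c^\infty$. Up to normalization, it sends $f^{\otimes m}$ to
\[
\sum_{j=0}^m\binom mj\Big(-\int f\,d\nu\Big)^{m-j}\sum_{k_1,\dots,k_j\ge1\text{ distinct}}f(y_{k_1})\cdots f(y_{k_j}).
\]
Since $\int Af\,d\nu=0$, it identifies $\cL_0$ with the sum of $A$ acting on $y_0$ and the second quantization of $A$. Such tensor sums are essentially self-adjoint on the algebraic tensors over a core \cite[\S VIII.10]{RS}. So $\cL_0$ is essentially self-adjoint on the span $\mathcal P$ of these polynomials multiplied by functions in $C_c^\infty$ of $y_0$.

Let $h\in\mathcal P$, and let $\chi\in C_c^\infty$ equal $1$ near $0$. The functions $h\,\chi(R^{-1}\log S)$ belong to $\cC$. They converge to $h$ in the graph norm as $R\to\infty$, because $|\nabla\log S|$ and $|\cL_0\log S|$ are bounded. Also $\cL_0$ is symmetric on $\cC$, as in \eqref{eq:ibp}. Hence it is essentially self-adjoint on $\cC$.

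Multiplication by $\sqrt Z$ is unitary from $L^2(\fm)$ to $L^2(\nu\otimes\PP)$ and maps $\cC$ onto itself. A direct computation gives
\[
\sqrt Z\,\cL\eta=\Big(\cL_0-\frac{1-\alpha}2+\frac14\sum_k\pi_k^2\Big)(\sqrt Z\,\eta).
\]
The potential is bounded, so $\cL$ is essentially self-adjoint on $\cC$.

\emph{Conclusion.} By \eqref{eq:gap} the closure of $\cL$ is invertible, so $\cL\cC$ is dense in $L^2(\fm)$. We can thus choose $g\in\pi_0+\cC$ with $\int(\cL g)^2d\fm$ arbitrarily small. For every $\eta\in\cC$, \eqref{eq:ibp} and \eqref{eq:gap} give
\[
\int|\nabla(g+\eta)|^2d\fm\ge\int|\nabla g|^2d\fm-\frac4{(1-\alpha)^2}\int(\cL g)^2d\fm .
\]
So the energy of $g$ is arbitrarily close to $c_\alpha$.
\end{proof}

The proof of Proposition \ref{prop:2} needs two lemmas. The first collects standard facts on the random energy model; compare \cite{BKL,BBM}.

\begin{Lem}\label{lem:rem}
Suppose that $b/a\to\tau\in(0,1]$. Let $Y_k=a(x_k-b)+\theta_k$, where the $x_k$ are independent standard Gaussians and the $\theta_k$ are bounded numbers. Let sums run over all but at most two of the $N$ indices, and put $S'=\sum e^{Y_k}$.
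\begin{enumerate}
\item[(a)] $\E[1/S']=O(1)$.
\item[(b)] Suppose that $\tau<1$ and $N^{-1}\sum e^{\tau\theta_k}\to1$. Consider finitely many continuous functions $f$ that are $O(e^y)$ as $y\to-\infty$. The sums $\sum f(Y_k)$ converge jointly in law to the corresponding sums over a Poisson process of intensity $\tau e^{-\tau y}dy$.
\end{enumerate}
\end{Lem}

\begin{proof}
The density of $Y_k$ is
\begin{equation}\label{eq:dens}
\frac b{aN}\exp\Big(-\frac ba(y-\theta_k)-\frac{(y-\theta_k)^2}{2a^2}\Big).
\end{equation}
For $0\le t\le a$, integration over $[-t,-t+1]$ gives $\sum\PP(Y_k>-t)\ge ce^{\tau t/2}$. So $\PP(S'<e^{-t})\le\exp(-ce^{\tau t/2})$. This bounds the part of $\E[1/S']$ where $S'\ge e^{-a}$. For the rest, use Cauchy--Schwarz, the same bound at $t=a$, and $\E S'^{-2}\le\E e^{-2Y_k}\le e^{Ca^2}$. This proves (a).

For (b), the sum of the densities converges to $\tau e^{-\tau y}$ in $L^1(-t,\infty)$ for each $t$, and each summand has mass $O(1/N)$ there. The Poisson limit theorem for independent rare points therefore applies on $(-t,\infty)$. The remaining points are negligible, because $\E\sum e^{Y_k}1_{\{Y_k<-t\}}\le Ce^{-(1-b/a)t}$.
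\end{proof}

For a function $h$ of $y\in\R^N$, write $\|\partial^mh\|=\sum_{k_1,\dots,k_m}|\partial_{k_1}\cdots\partial_{k_m}h|$. Call $h$ \emph{tame} if this is bounded for each $m\ge0$, uniformly in $y$, in $N$ and in any indices on which $h$ depends.

An \emph{observable} of a pair $i\ne j$ is a tame function of the form
\[
h=H\Big(y_i,\ y_j,\ \sum_{k\ne i,j}f_1(y_k),\dots,\sum_{k\ne i,j}f_l(y_k)\Big).
\]
Here the $f$'s are as in Lemma \ref{lem:rem}(b), and $H$ is a fixed function, continuous on the closure of the set of possible arguments. If $\alpha=1/2$, we also require that $h$ be invariant under common shifts and that only $f=e^y$ and $f=e^{2y}$ occur.

\begin{Lem}\label{lem:pair}
Under the hypotheses of Theorem \ref{thm:main}, every observable $h$ satisfies
\[
\int\pi_i\pi_jh\,\rho=\varkappa\,q_iq_j\big(\langle h\rangle+o(1)\big),
\]
where the constant $\langle h\rangle$ does not depend on $i,j,p$. If $h$ is a function of the configuration with $y_i$ tagged that does not single out $y_j$, then $\langle h\rangle=\int\pi_0(1-\pi_0)h\,d\fm$. Moreover $\int\pi_i\pi_jy_i^2\rho=o(a^4)\varkappa\,q_iq_j$.
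\end{Lem}

\begin{proof}
We argue along arbitrary sequences of weights and indices, which gives uniformity. Put $F=e^{y_i+y_j}/Z$. By \eqref{eq:coord},
\begin{equation}\label{eq:F}
\int\pi_i\pi_jh\,\rho=M^{1/\alpha}N^{-1}e^{s-a^2/2}\,\E[Fh],
\end{equation}
where $(x\cdot\mu_k)_k$ has law $\mathcal N(0,\Gamma)$.

\emph{Step 1: removing the correlations.} Let $\E_t$ refer to the covariance $(1-t)a^2I+t\Gamma$, and put $\epsilon=\max_{k,l}|\Gamma_{kl}-a^2\delta_{kl}|=o(1)$. Gaussian interpolation \cite[\S1.3]{Tal} gives
\[
\Big|\frac d{dt}\E_t[Fh]\Big|=\frac12\Big|\sum_{k,l}(\Gamma_{kl}-a^2\delta_{kl})\E_t\partial_k\partial_l(Fh)\Big|\le\epsilon\,\E_t\|\partial^2(Fh)\|.
\]
We have $\|\partial F\|+\|\partial^2F\|\le CF$. For $h=1$ and $h=1+y_i^2$ it follows that $\|\partial^2(Fh)\|\le CFh$, so $\E_t[Fh]=e^{O(\epsilon)}\E_0[Fh]$. For tame $h$ we then get $\E_1[Fh]=\E_0[Fh]+O(\epsilon)\E_0F$. It therefore suffices to evaluate \eqref{eq:F} when the $y_k$ are independent with variance $a^2$.

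\emph{Step 2: $1/4<r<1$.} Here $y_k=Y_k$, and the prefactor in \eqref{eq:F} is $M^{1/\alpha}\gamma(a-b)/b\sim\varkappa$. By \eqref{eq:coord} and \eqref{eq:dens}, the density of $y_i$ divided by $q_i$ tends to $\alpha e^{-\alpha y}$ and is at most $Ce^{-by/a}$. Condition on $(y_i,y_j)=(y,y')$. By Lemma \ref{lem:rem}(a), the resulting integrand for $\E[Fh]/(q_iq_j)$ is bounded by
\[
C\,\frac{e^{(1-b/a)(y+y')}}{1+e^y+e^{y'}}\le Ce^{-c(|y|+|y'|)}.
\]
The last inequality holds because $0<1-\alpha<1/2$. Lemma \ref{lem:rem}(b) and dominated convergence give the limit
\[
\langle h\rangle=\iint\E\Big[\frac{e^{y+y'}\,h}{e^y+e^{y'}+S}\Big]\nu(dy)\nu(dy').
\]
When $h$ does not single out $y'$, the Mecke formula turns this into $\int\pi_0(1-\pi_0)h\,d\fm$. The same domination gives $\E[Fy_i^2]=O(q_iq_j)$.

\emph{Step 3: $r\le1/4$.} Put $z=y_i-y_j$, $t=(y_i+y_j)/2$ and $\Pi=\pi_i+\pi_j$. Then $F=\Pi e^t/(2\cosh(z/2))$. The density of $y_i$ is
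\[
\frac{e^{-a^2/8}}{\sqrt{2\pi}\,a}\exp\Big(-\frac{y-\theta_i}2-\frac{(y-\theta_i)^2}{2a^2}\Big).
\]
Multiplying the two densities, and using \eqref{eq:coord} and $c_{1/2}=2/\pi$, we find that \eqref{eq:F} equals
\begin{equation}\label{eq:two}
(1+o(1))\,\varkappa\,q_iq_j\int\frac{\E[\Pi h]}{P_N}\,e^{-(z-\theta_i+\theta_j)^2/4a^2}\frac{dz}{2\cosh(z/2)} .
\end{equation}
In this expectation $z$ is fixed, and $t\sim\mathcal N(\frac{\theta_i+\theta_j}2,\frac{a^2}2)$ is independent of the other points. We claim that
\begin{align}
\E\Pi&\sim P_N,& \E[\Pi(1-\Pi)]&=o(P_N)&&\text{for each }z,\label{eq:cl1}\\
\E\Pi&\le CP_Ne^{|z|/4},&\E[\Pi t^2]&\le o(a^4)P_Ne^{|z|/4}&&\text{uniformly in }z.\label{eq:cl2}
\end{align}
As $\Pi\to1$ with $z$ fixed, $h$ tends to its value $h(z)$ on the two-point configuration. So the claim and dominated convergence in \eqref{eq:two} give $\langle h\rangle=\int h(z)\,dz/(2\cosh(z/2))$, which is $\int\pi_0(1-\pi_0)h\,d\fm$. The claim also gives the bound for $y_i^2\le2t^2+z^2$.

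If $r<1/4$, then $P_N\to1$ and $\E t^2=O(a^2)$. Also
\[
\E\Big(\sum_{k\ne i,j}e^{y_k}\Big)^{1/2}\le\sum_{k\ne i,j}\E e^{y_k/2}\le CNe^{-a^2/8}\le e^{-ca^2}.
\]
Thus $\Pi\to1$ in probability, and the claim follows.

If $r=1/4$, put $t_*=ab-a^2/2=o(a^2)$. For $k\ne i,j$ we have $y_k=Y_k+t_*$, so
\[
\Pi=\Big(1+\frac{S'e^{t_*-t}}{2\cosh(z/2)}\Big)^{-1}.
\]
By Lemma \ref{lem:rem}, $S'$ is tight and $\E[1/S']=O(1)$. Let $\psi$ be the density of $t$. The ratio $\psi(t_*+x)/\psi(t_*)$ tends to $1$ locally uniformly and is at most $e^{o(1)|x|}$. Hence intervals of bounded length near $t_*$ have probability $o(\PP(t>t_*))$. Since the mean of $t$ is bounded, this gives $\PP(t>t_*)\sim P_N$ and $\psi(t_*)=o(P_N)$.

Conditionally on $t>t_*$, we have $t-t_*\to\infty$ and so $\Pi\to1$ in probability. The conditional mean of $t^2$ is $O(t_*^2+a^2)=o(a^4)$. For $t\le t_*$, we use
\[
\E[\Pi\mid t]\le\E[\sqrt\Pi\mid t]\le Ce^{|z|/4}e^{(t-t_*)/2}.
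\]
This region contributes $O(e^{|z|/4}\psi(t_*))$ to $\E\Pi$ and $O((1+t_*^2)e^{|z|/4}\psi(t_*))$ to $\E[\Pi t^2]$. This proves \eqref{eq:cl1} and \eqref{eq:cl2}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:2}]
Derivatives in this proof are taken in $y$. Products of tame functions are tame. Induction from $\partial_l\pi_k=\pi_k(\delta_{kl}-\pi_l)$ gives $\|\partial^m\pi_k\|\le C_m\pi_k$. The same holds for the weights $\pi_k/(1-\pi_i)$, $k\ne i$. So averages of tame functions with either family of weights are tame.

If $\eta\in\cC$, then $\eta_i$ is tame by the chain rule. Indeed, the derivatives of $\log S$ of positive order are bounded in the norm above. Those of $\sum f(y_k)$ are $O(S)$, hence bounded on the support of $\eta$. The space $\cC$ is stable under division by $\pi_0(1-\pi_0)$ and, for $\alpha>1/2$, under multiplication by $S$. Also $\pi_i\pi_k=u_ie^{y_k}/S$ when $y_i$ is tagged, and $e^{-y}f'\in C_c^\infty$ for $f\in C_c^\infty$. Consequently the functions
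\begin{equation}\label{eq:tame}
\frac{g_i-\pi_i}{u_i},\qquad\frac{\partial_ig_i}{u_i},\qquad\frac{\partial_kg_i}{\pi_i\pi_k}\ \ (k\ne i),\qquad\frac{\cL g_i}{u_i}
\end{equation}
are tame, and $\|\partial g_i\|+\|\partial^2g_i\|\le Cu_i$.

Let $Q_{ij}$ denote either $\nabla g_i\cdot\nabla g_j$ or $\cL g_i\,\cL g_j$, and let $Q$ denote $|\nabla g|^2$ or $(\cL g)^2$ accordingly. By \eqref{eq:tame} and the chain rule, $Q_{ii}/u_i$ and $Q_{ij}/(\pi_i\pi_j)$ are observables of each pair $i\ne j$. Since $u_i=\sum_{j\ne i}\pi_i\pi_j$, Lemma \ref{lem:pair} gives
\[
\int Q_{ii}\rho=\varkappa q_i\Big(\int Q\,d\fm+o(1)\Big),\qquad\int Q_{ij}\rho=\varkappa q_iq_j(c'+o(1))
\]
for a constant $c'$. Now $\sum_{i\ne j}q_iq_j\xi_i\xi_j=-\sum q_i^2\xi_i^2=O(1/N)$ and $\sum q_i|\xi_i|\le1$. Hence
\begin{equation}\label{eq:Q}
\sum_{i,j}\xi_i\xi_j\int Q_{ij}\rho=\varkappa\Big(\int Q\,d\fm+o(1)\Big).
\end{equation}
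Taking $h=1$ in Lemma \ref{lem:pair} gives $p_i\rho_i(1-\pi_i)=\int u_i\rho=O(\varkappa q_i)$. So $P_e=O(\varkappa)$, and by Cauchy--Schwarz
\begin{equation}\label{eq:CS}
\int\frac1u\Big(\sum_i|\xi_i|u_i\Big)^2\rho\le\sum_i\xi_i^2\int u_i\rho=O(\varkappa).
\end{equation}

We have $D(\phi)=\int\sum_{k,l}\Gamma_{kl}\partial_k\phi\,\partial_l\phi\,\rho$. As $u\le1$, equations \eqref{eq:gram}, \eqref{eq:Q} and \eqref{eq:CS} give \eqref{eq:a}. Next,
\[
L\phi=\sum_{k,l}\Gamma_{kl}\partial_k\partial_l\phi+\sum_k\Big(\sum_l\Gamma_{kl}\pi_l-x\cdot\mu_k\Big)\partial_k\phi,
\]
and $x\cdot\mu_k=\alpha a^2+y_k+o(a^2)$. By \eqref{eq:gram} and \eqref{eq:tame},
\[
|L\phi-a^2\cL\phi|\le C\sum_{i\ne k}|\xi_i|\,\pi_i\pi_k\big(o(a^2)+|y_i|+|y_k|\big).
\]
Since $\sum_{i\ne k}\pi_i\pi_k=u$, Cauchy--Schwarz and Lemma \ref{lem:pair} give
\[
\int\frac{(L\phi-a^2\cL\phi)^2}{u}\,\rho=o(a^4\varkappa).
\]
With \eqref{eq:Q} and \eqref{eq:CS}, this proves \eqref{eq:b}. Finally,
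\[
\sum_i\pi_i(\phi-\xi_i)^2=\frac12\sum_{i,j}\pi_i\pi_j(\xi_i-\xi_j)^2+\Big(\sum_i\xi_i(g_i-\pi_i)\Big)^2\le C\sum_i\xi_i^2u_i .
\]
Integrating against $\rho$ proves \eqref{eq:d}.
\end{proof}

\section{Generalizations of the scaling limit}\label{sec:gen}

\subsection{At and above capacity}

For $r\ge1$ the quantity $P_e$ is no longer exponentially small, and we use a different argument. It requires exactly equal gaps. By permutation symmetry, the WIM at equal weights then has the form $\sigma^2K_NN\sum v_i^2$. In this subsection we take this as the definition of $K_N$.

\begin{Thm}\label{thm:above}
Suppose that Assumption \ref{asm} holds with $r\in[1,\infty]$, and that $|\mu_i-\mu_j|=d$ for all $i\ne j$. Then
\[
G_W(v)=(1+o(1))\,\sigma^2K_NN\sum_i\frac{v_i^2}{w_i^\beta},\qquad\beta=\max\Big\{0,\frac{3-r}2\Big\}.
\]
In particular, $G_W(v)\sim\sigma^2K_N\sum v_i^2/p_i$ when $r=1$.
\end{Thm}

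\begin{proof}
By the normalization leading to \eqref{eq:gram}, we may take $\mu_i=ae_i\in\R^N$. Then $\rho=\gamma_N\sum_im_i$, where $m_i=p_ie^{ax_i-a^2/2}$. Put
\[
S_i=\sum_{j\ne i}m_j,\qquad\Psi(x)=\Phi(x)-\Phi(x-a),\qquad H=\Psi^2/\gamma .
\]
Expectations refer to $\gamma_N$. Since $\sum v_i=0$, integration by parts gives
\[
\sum_iv_i\rho_i(\phi)=\sum_iv_i\,\E\Big[\frac{\Psi(x_i)}{\gamma(x_i)}\,\partial_i\phi\Big].
\]
Completing the square in \eqref{eq:G} yields
\begin{equation}\label{eq:flow}
G_W(v)\le\sum_iv_i^2\int H(x_i)\,\E\Big[\frac1{m_i+S_i}\,\Big|\,x_i\Big]dx_i .
\end{equation}
Passing to subsequences, we may assume that either $b-a\to+\infty$ or $b-a$ is bounded above.

\emph{Case 1: $b-a\to+\infty$.} Define
\[
I(p)=\int\frac{H(x)\,dx}{1+pe^{ax-a^2/2}} .
\]
In \eqref{eq:G} take $\phi=\sum v_if_i(x_i)$ with $f_i'=\Psi/(\gamma(1+m_i))$. Then $\sum v_i\rho_i(\phi)=\sum v_i^2I(p_i)$. Since $\E S_i\le1$, independence gives $D(\phi)\le\sum v_i^2I(p_i)$. So $G_W(v)\ge\sum v_i^2I(p_i)$.

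For the reverse bound put $\tilde m_j=m_j1_{\{m_j\le a^{-3}\}}$. Since $(\log N-a^2/2)/a\to\infty$, we have $\E\tilde m_j=(1-o(1))p_j$. Also $\sum\E\tilde m_j^2\le a^{-3}$. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
\[
\PP(S_i<1-2t)\le e^{-t^2a^3/2}
\]
for fixed $t>0$ and large $N$. By convexity $\E S_i^{-2}\le Ce^{3a^2}$. Hence $\E\max\{1,1/S_i\}\to1$. As $(m+1)/(m+S_i)\le\max\{1,1/S_i\}$ for all $m\ge0$, \eqref{eq:flow} now gives
\[
G_W(v)=(1+o(1))\sum_iv_i^2I(p_i).
\]

It remains to show that $I(w/N)\sim w^{-\beta}I(1/N)$. The ratio $-\Psi'/\Psi$ is the mean of a standard Gaussian conditioned to $[x-a,x]$. It lies within distance $1$ of the point of this interval nearest to $0$. Therefore
\[
(\log H)'(x)=a\lambda(x/a)+O(1),\qquad\lambda(t)=\begin{cases}|t|,&t\le1,\\2-t,&t\ge1.\end{cases}
\]
Let $X$ have density proportional to the integrand of $I(1/N)$. Shifting the variable of integration gives
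\[
\frac{I(w/N)}{I(1/N)}=\E\frac{H(X-a^{-1}\log w)}{H(X)}=(1+o(1))\,\E w^{-\lambda(X/a)} .
\]
At $x=at$, the logarithmic derivative of the density of $X$, divided by $a$, is
\[
\lambda(t)-\frac1{1+Ne^{a^2(1/2-t)}}+O(1/a).
\]
The middle fraction tends to $0$ for $t<(1+r)/2$ and to $1$ for $t>(1+r)/2$. Put $t_0=\min\{2,(1+r)/2\}$. The limit of the displayed expression is positive almost everywhere on $t<t_0$ and negative almost everywhere on $t>t_0$, and its absolute value grows linearly at infinity. By Laplace's method $X/a\to t_0$ in probability, with bounded exponential moments. Since $\lambda(t_0)=\beta$, the theorem follows, with $K_N\sim I(1/N)/N$.

\emph{Case 2: $b-a\le C$.} Then $r=1$. Put $\Delta=|a-b|$ and $R=a/(1+\Delta)$, so that $R\to\infty$. Set
\[
J=\int_b^\infty\frac{\bar\Phi(x-a)^2}{\gamma(x-a)}\,dx\ge\frac{cR}{a\gamma(\Delta)}\ge c'>0.
\]
The lower bound comes from the interval $[b,b+(1+\Delta)^{-1}]$. With $Y_j=a(x_j-b)+\log w_j$, we have $m_j=e^{Y_j}\gamma(\Delta)/b$. Put $S'=\sum_{j\ne i}e^{Y_j}$.

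In \eqref{eq:flow}, the region $x_i>b$ contributes at most $\int_b^\infty H/m_i\le J/p_i$. By Lemma \ref{lem:rem}(a), the region $x_i\le b$ contributes at most
\[
\frac{Cb}{\gamma(\Delta)}\int_{-\infty}^bH\le\frac C{\gamma(\Delta)\gamma(b)}=\frac{CN}{b\gamma(\Delta)}=O(NJ/R).
\]
So $G_W(v)\le(1+o(1))J\sum v_i^2/p_i$.

For the lower bound put $\xi_i=v_i/p_i$, normalized by $\sum p_i\xi_i^2=1$. Let $f$ be the continuous function that vanishes for $x\le b$ and has $f'(x)=\bar\Phi(x-a)/\gamma(x-a)$ for $x>b$. Then $\rho_i(f(x_i))=\rho_i(f'(x_i)^2)=J$. Define
\[
\psi_i=\xi_if(x_i),\qquad\phi=\sum_i\pi_i\psi_i,\qquad V=\sum_ip_i\rho_i\big((\psi_i-\phi)^2\big).
\]
Since $\nabla\phi=\sum\pi_i\nabla\psi_i+a\sum\pi_i(\psi_i-\phi)e_i$, we have
\begin{equation}\label{eq:V}
\sqrt{D(\phi)}\le\sqrt J+a\sqrt V,\qquad\sum_iv_i\rho_i(\phi)\ge J-\sqrt V .
\end{equation}
Writing a variance as a sum over pairs gives
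\[
V\le2\sum_ip_i\xi_i^2\,\rho_i\big((1-\pi_i)f(x_i)^2\big).
\]
At $x_i=b+t/a$ with $t>0$, we have
\[
f(x_i)\le\frac t{a\gamma(\Delta)},\qquad\gamma(x_i-a)\le\gamma(\Delta)e^{\Delta t/a},\qquad1-\pi_i\le Ce^{-t/2}\sqrt{S'} .
\]
The first bound holds because $\bar\Phi/\gamma$ is decreasing. Splitting $S'$ according to whether $x_j\le b$ gives
\[
\E\sqrt{S'}\le C\Big(\frac{b\,\Phi(b-a)}{\gamma(\Delta)}\Big)^{1/2}+Cb\int_0^\infty e^{(a/2-b)t}dt\le C\sqrt R .
\]
Since $\Delta/a\to0$, it follows that $a^2V\le C\sqrt R/(a\gamma(\Delta))=o(J)$. Now \eqref{eq:G} and \eqref{eq:V} give $G_W(v)\ge(1-o(1))J$. This proves the theorem, with $K_N\sim J$.
\end{proof}

\subsection{Inhomogeneous gaps}

We return to $r<1$ and add a low-dimensional structure to the means. This changes the squared gaps by amounts of order $\sigma^2$, and the limit records these changes. The formula
\[
\cA_w(\xi)=M^{1/\alpha-1}\min_{c\in\R}\frac1N\sum_iw_i^\alpha(\xi_i-c)^2
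\]
defines $\cA_w$ for all positive vectors $w$. It is nondecreasing and homogeneous of degree one in $w$.

\begin{Thm}\label{thm:inhom}
Let Assumption \ref{asm} hold for the $\mu_i$, with $r<1$. Fix $k$, and let $\zeta_1,\dots,\zeta_N\in\R^k$ satisfy $|\zeta_i|\le\Lambda$. For the GMM with means $(\mu_i,\sigma\zeta_i)\in\R^{n+k}$,
\[
G_W^{-1}(\xi)=\frac{1+o(1)}{\sigma^2K_N}\int_{\R^k}\cA_{w(t)}(\xi)\,dt,\qquad w_i(t)=w_i\gamma_k(t-\zeta_i),
\]
with $K_N$ as in Theorem \ref{thm:main}.
\end{Thm}

For $r\le1/4$ the integral equals $N^{-1}\sum_{i<j}\sqrt{p_ip_j}\,e^{-|\zeta_i-\zeta_j|^2/8}(\xi_i-\xi_j)^2$, which gives the geometric-mean metric on a weighted graph.

\begin{proof}
Normalize $\xi$ by $\sum p_i\xi_i=0$ and $\sum p_i\xi_i^2=1$. The integral is then bounded above and below by positive constants. Its integrand is at most $C\Theta(t)$, where $\Theta(t)=\max_{|\zeta|\le\Lambda}\gamma_k(t-\zeta)$. Fix $\delta>0$ and a ball $B$ with $\int_{B^c}\Theta<\delta$. We keep the notation $\rho_i$ for the components on $\R^n$.

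\emph{Lower bound.} Let $\phi(x,t)$ have component means $\xi_i$, and put $\xi_i(t)=\rho_i(\phi(\cdot,t))$. We may assume that $D(\phi)\le C/K_N$, which tends to $0$. The Gaussian Poincar\'e inequality gives
\[
\sum_ip_i\int(\xi_i(t)-\xi_i)^2\gamma_k(t-\zeta_i)\,dt\le D(\phi)=o(1).
\]
After normalizing the weights, Theorem \ref{thm:main} applies to $w(t)$ uniformly for $t\in B$. Keeping only the gradient in $x$, we get
\[
K_ND(\phi)\ge(1-o(1))\int_B\cA_{w(t)}(\xi(t))\,dt\ge\int_{\R^k}\cA_{w(t)}(\xi)\,dt-C\delta-o(1).
\]

\emph{Upper bound.} Choose a finite smooth partition of unity $\chi_0,\dots,\chi_m$, independent of $N$, with $\chi_0=0$ on $B$. For $j\ge1$, let $\chi_j$ be supported in a ball around a point $t_j$, so small that $w_i(t)/w_i(t_j)\in[e^{-\delta},e^\delta]$ there. Put $t_0=0$.

Take $g$ from Proposition \ref{prop:3}. Let $\phi_j$ be the function of Proposition \ref{prop:2} for the normalized weights $w(t_j)$, extended linearly to all $\xi$ so that constant vectors give the same constant functions. Set $\phi=\sum_j\chi_j(t)\phi_j(x)$. By \eqref{eq:d},
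\[
\sum_ip_i\rho_i\big((\phi_j-\xi_i)^2\big)=O(a^{-2}K_N^{-1}).
\]
For every $i$ we have $\nabla_t\phi=\sum_j\nabla\chi_j\,(\phi_j-\xi_i)$. So the gradient in $t$ contributes $o(1/K_N)$ to $D(\phi)$. The vector $T\xi$ of component means of $\phi$ also differs from $\xi$ by $o(1)$ in $\ell^2(p)$.

By convexity, $|\nabla_x\phi|^2\le\sum\chi_j|\nabla\phi_j|^2$. We apply \eqref{eq:a} to each term, using $w_i(t)\le C\Theta(t)w_i(0)$ for $j=0$. This gives
\[
K_NG_W^{-1}(T\xi)\le K_ND(\phi)\le\int_{\R^k}\cA_{w(t)}(\xi)\,dt+C\delta+o(1),
\]
with $C$ independent of $\delta$. The map $T$ is linear and tends to the identity, so we conclude as in the proof of Theorem \ref{thm:main}.
\end{proof}

\section{Gradient flows in the limiting geometry}\label{sec:flow}

Measure time in units of $\sigma^2K_N$. The gradient flow of a function $\mathcal F$ on the simplex, for the limiting metric of Theorem \ref{thm:main}, is
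\[
\dot p_i=M^{1/\alpha}\sum_jq_iq_j\,(\partial_j\mathcal F-\partial_i\mathcal F).
\]
For the entropy it reads $\dot p_i=M^{1/\alpha}\sum_jq_iq_j\log(p_j/p_i)$. When $\alpha=1/2$ this is, up to a constant time change, the parametric heat equation of \cite{LZ} on the complete graph.

The WIM also determines the slow modes of the unrestricted Wasserstein gradient flow of the relative entropy with respect to $\rho$. This flow is the Fokker--Planck equation of the Langevin generator $L$. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-L$ in $L^2(\rho)$. Let $0=\hat\lambda_0<\hat\lambda_1\le\dots\le\hat\lambda_{N-1}$ be the eigenvalues of minus the generator of the Markov chain with jump rates
\[
i\longrightarrow j:\qquad M^{1/\alpha-1}\,w_i^{\alpha-1}\,q_j .
\]

\begin{Thm}\label{thm:spec}
Under Assumption \ref{asm} with $r<1$,
\[
\lambda_k=(1+o(1))\frac{\hat\lambda_k}{\sigma^2K_N}\quad\text{uniformly for }1\le k\le N-1,\qquad\lambda_N\ge\sigma^{-2}.
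\]
For equal weights, the Poincar\'e constant of $\rho$ is $(1+o(1))\sigma^2K_N$.
\end{Thm}

\begin{proof}
Let $\lambda_k'$ be the eigenvalues of the form $G_W^{-1}$ in $\ell^2(p)$. If $\phi$ has component means $\xi_i$, the Gaussian Poincar\'e inequality gives
\[
\sum_ip_i\xi_i^2\le\int\phi^2\rho\le\sum_ip_i\xi_i^2+D(\phi).
\]
In particular, the infimum in \eqref{eq:Ginv} is attained at a function that is linear in $\xi$. Using these minimizers in the min--max principle gives $\lambda_k\le\lambda_k'$.

Requiring $\xi$ to be orthogonal to the first $k$ eigenvectors imposes $k$ linear conditions on $\phi$. Under these conditions $\int\phi^2\rho\le(1+1/\lambda_k')D(\phi)$, so $\lambda_k\ge\lambda_k'/(1+\lambda_k')$. The $N$ conditions $\xi=0$ give $\lambda_N\ge1$ in the same way.

The chain is reversible with respect to $p$, and its Dirichlet form is $\cA_w$. By Theorem \ref{thm:main}, $\lambda_k'=(1+o(1))\hat\lambda_k/K_N$, which tends to $0$ uniformly in $k$. For equal weights, $\hat\lambda_k=1$ for all $k\ge1$.
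\end{proof}

\section{Discussion}\label{sec:disc}

For equidistant means and weights comparable to $1/N$, the limiting Wasserstein geometry is determined by the ratio of rate to capacity. The geometric-mean metric, the Fisher--Rao metric and the Euclidean metric all belong to this one family of limits.

Several questions remain. We have no closed form for $c_\alpha$ when $\alpha>1/2$. Our results concern metric tensors and spectra, and we do not prove convergence of geodesics or of nonlinear gradient flow trajectories. For $r\ge1$ we require exactly equal gaps. Finally, random means with $N=e^{cn}$, the setting of \cite{BM,BBBM}, do not satisfy Assumption \ref{asm}. Propositions \ref{prop:1} and \ref{prop:3} do not use that assumption, so they may be useful in this case as well.

\end{document}
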